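# A Short Proof of a Corrected Finite-Sample Bound for Learning in Multi-population Linear–Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract**
Zaman, Miehling and Başar stated a finite-sample bound for a zero-order algorithm that learns the equilibrium of a linear–quadratic mean-field game with several populations. We give a short proof of all its conclusions, for the same algorithm, under a corrected contraction hypothesis. A correction is needed: we exhibit a two-dimensional game that meets the published hypotheses and in which the algorithm fails even with exact best responses. The corrected hypothesis follows from an explicit norm condition, and it always holds when states are scalar. The proof completes a square in the stationary cost and then treats the linear and offset terms with a single descent lemma. Accuracy $\epsilon$ is reached with $\tilde{\mathcal O}(\epsilon^{-2})$ cost evaluations when search directions are paired, compared with $\tilde{\mathcal O}(\epsilon^{-8})$ in the original statement.

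**Keywords** Mean-field games · Multi-agent reinforcement learning · Zero-order stochastic optimization · Finite-sample analysis

## 1 Introduction

Mean-field models make learning among many agents tractable by replacing each population with one generic agent. An equilibrium can then be sought by alternating two steps: the generic agents learn best responses to a given mean-field, and a simulator computes the mean-field that these responses produce.

Zaman, Miehling and Başar [12] apply this scheme to linear–quadratic mean-field games (LQ-MFGs) with several populations on a network. Their agents use zero-order stochastic optimization (ZSO), first for the control gains and then for the control offsets. Their main result, Theorem 3 of [12], bounds the distance from the output to the mean-field equilibrium (MFE). Its proof uses ten lemmas, analyzes the two uses of ZSO separately, and imports convergence and perturbation results from [4, 6, 9, 14].

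Much of this work can be avoided. The excess cost of a controller equals the weighted mean-square difference between its action and the best-response action. This identity locates the minimizer in both learning problems, gives quadratic growth around it, and confines the iterates to a compact set. Uniform smoothness then requires no computation.

### 1.1 Contribution

1. *A short proof*: Theorem 1 gives the four error bounds, the stability claim and the confidence levels of [12, Theorem 3]. It rests on one identity and two lemmas. The only results quoted are the classical theorem on Riccati equations and a vector Hoeffding inequality.
2. *A necessary correction*: We do not prove the theorem under its printed hypotheses, because they are insufficient (Proposition 3). They were meant to make the mean-field update contractive. Our replacement holds exactly when the noise-free iteration stays stable and converges to a linearly attracting equilibrium (Proposition 2).
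3. *Explicit sufficient conditions*: We derive the replacement from a single norm inequality. We also show that it holds for every network with scalar states, the setting of the experiments in [12].

Our constants are obtained by compactness. We do not give closed-form estimates like those in [12, Lemma 10].

### 1.2 Related Work

The model, the algorithm and the plan of perturbing a contraction are those of [12], and we know of no other proof of its main theorem. The mean-field matrix update comes from the single-population paper [14], and our norm condition is adapted from [13, 14]. The separation of gains from offsets appears in Fu et al. [6].

Gradient domination for the linear–quadratic regulator is due to Fazel et al. [4]. Our use of Lyapunov equations and compact sublevel sets follows Bu et al. [2]. The descent argument is an inexact version of Polyak's [11]; see also Cui et al. [3]. The one-point and paired gradient estimators come from [5] and [1], and Malik et al. [9] analyze both for regulators. Completion of squares and the telescoping of local errors are classical.

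More recently, Li and Xie [8] obtained high-probability bounds with small batches for a single regulator. Zhu and Gao [15] learn multi-population equilibria in continuous time by a different algorithm, which uses state trajectories.

### 1.3 Outline

Section 2 recalls the model and the algorithm. Section 3 gives the cost identity and the contraction hypothesis. Section 4 contains the finite-sample bound and the counterexample, and Section 5 concludes. The proofs are in the Appendix.

### 1.4 Notation

We write $[L]=\{1,\dots,L\}$ and $\|x\|_Q^2=x^\top Qx$. An unmarked norm is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. Parentheses stack blocks vertically, and square brackets place them side by side. A matrix is *stable* if its spectral radius is less than one. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Preliminaries: Learning in Multi-population LQ-MFGs

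The generic agent of population $l\in[L]$ has state $Z^l_t\in\mathbb R^m$ and control $U^l_t\in\mathbb R^p$. Its state and the simulated mean-field $\bar Z_t=(\bar Z^1_t,\dots,\bar Z^L_t)$ obey

$$Z^l_{t+1}=A^lZ^l_t+B^lU^l_t+W^l_t,\qquad \bar Z_{t+1}=F\bar Z_t+C+\omega_t. \tag{1}$$

The two noise sequences are independent, each i.i.d. centered Gaussian with positive definite covariance. With $X^l_t=(Z^l_t,\bar Z_t)$, a controller has the form

$$U^l_t=-K_{l,1}X^l_t-K_{l,2},\qquad K_{l,1}=[K^1_{l,1},\,K^2_{l,1}].$$

Let $\Omega^l$ be the open set of gains for which $A^l-B^lK^1_{l,1}$ is stable. For such a gain and stable $F$, the long-run average cost is the stationary expectation

$$J_l(K_{l,1},K_{l,2};F,C)=\mathbb E\Big[\|Z^l_t\|^2_{Q^l}+\|U^l_t\|^2_{C^l_U}+\sum_{k\in[L]}\|Z^l_t-\bar Z^k_t-\beta^{lk}\|^2_{C_Z^{lk}}\Big]. \tag{2}$$

As in [12], $Q^l\ge0$, $C_U^l>0$, $C_Z^{lk}=C_Z^{kl}\ge0$ and $\beta^{ll}=0$. Each $(A^l,B^l)$ is controllable and each $(A^l,(Q^l)^{1/2})$ is observable. Let $A,B,C_U$ be the corresponding block-diagonal matrices. Given one controller per population, the simulator produces the mean-field with

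$$F=A-B\big(\operatorname{diag}(K^1_{l,1})_{l\in[L]}+(K^2_{l,1})_{l\in[L]}\big),\qquad C=-B\,(K_{l,2})_{l\in[L]}. \tag{3}$$

For a function $f$ of $d$ variables and a starting point $x_0$, ZSO returns $x_R$, where

$$x_{n+1}=x_n-\eta g_n,\qquad g_n=\frac{d}{kr}\sum_{i=1}^kf(x_n+ru_i)\,u_i. \tag{4}$$

At each step the $u_i$ are fresh uniform points on the unit sphere. This is Algorithm 2 of [12] with the standard normalization. The joint law of the directions is not specified there, so we treat both *independent* directions and *paired* directions, meaning $k/2$ independent pairs $\pm u$.

**Algorithm 1** ([12]). Fix $K^{(1)}_{l,1}\in\Omega^l$ and $K^{(1)}_{l,2}\in\mathbb R^p$. Set $F^{(1)}=0$ and obtain $C^{(1)}$ from (3).

- *Part 1.* For $s=1,\dots,S_1-1$, each agent obtains $K^{(s+1)}_{l,1}$ by ZSO on $J_l(\cdot,0;F^{(s)},0)$, started at $K^{(1)}_{l,1}$. Then (3) gives $F^{(s+1)}$.
- *Part 2.* For $s=1,\dots,S_2$, each agent obtains $K^{(s+1)}_{l,2}$ by ZSO on $J_l(K^{(S_1)}_{l,1},\cdot\,;F^{(S_1)},C^{(s)})$, started at $K^{(1)}_{l,2}$. Then (3) gives $C^{(s+1)}$.

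We use two standard facts.

**Fact 1** (see [7]). *Let $(A,B)$ be controllable, $Q\ge0$, $(A,Q^{1/2})$ observable and $C_U>0$. The equation*

$$P=Q+A^\top P(I+BC_U^{-1}B^\top P)^{-1}A$$

*has exactly one symmetric solution whose closed-loop matrix $(I+BC_U^{-1}B^\top P)^{-1}A$ is stable. For this solution, $z_0^\top Pz_0$ is the minimum of $\sum_{t\ge0}(\|z_t\|_Q^2+\|u_t\|^2_{C_U})$ subject to $z_{t+1}=Az_t+Bu_t$.*

**Fact 2** ([10, Theorem 3.5]). *The average of $n$ independent centered Euclidean random vectors, each of norm at most $b$, has norm at least $t$ with probability at most $2\exp(-nt^2/(2b^2))$.*

## 3 Best Responses and the Mean-Field Update

Put $\tilde Q^l=Q^l+\sum_kC_Z^{lk}$, $C_Z^l=[C_Z^{l1},\dots,C_Z^{lL}]$ and $b^l=\sum_kC_Z^{lk}\beta^{lk}$. Increasing a state weight preserves observability, so Fact 1 gives a solution $P^l$ for $(A^l,B^l,\tilde Q^l,C_U^l)$. Define

$$\Theta^l=C_U^l+B^{l\top}P^lB^l,\quad \Gamma^l=(\Theta^l)^{-1}B^{l\top},\quad V^l=B^l\Gamma^l,\quad H^l=(A^l-V^lP^lA^l)^\top. \tag{5}$$

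Then $H^{l\top}$ is the stable closed-loop matrix of Fact 1. For stable $F$, let

$$N^l(F)=\sum_{i\ge0}(H^l)^iC_Z^lF^i. \tag{6}$$

This is the unique solution of the linear equation $N=C_Z^l+H^lNF$, so it is smooth in $F$. Finally, set

$$\hat K_{l,1}(F)=\Gamma^l\big[P^lA^l,\,-N^l(F)F\big],\qquad \hat K_{l,2}(F,C)=-\Gamma^l(I-H^l)^{-1}\big(N^l(F)C+b^l\big). \tag{7}$$

Below, $P,\tilde Q,V,H$ are the block-diagonal matrices formed from these blocks, and $C_Z,N,b$ are stacked over $l$. Substituting (7) into (3) gives the updates

$$F\mapsto\mathbb T(F):=H^\top+VN(F)F,\qquad C\mapsto V(I-H)^{-1}\big(N(F)C+b\big). \tag{8}$$

The equilibrium matrix $F^*$ of [12] is the closed-loop matrix of Fact 1 for $(A,B,\tilde Q-C_Z,C_U)$. That fact applies because

$$x^\top(\tilde Q-C_Z)x=\sum_l\|x^l\|^2_{Q^l}+\tfrac12\sum_{l,k}\|x^l-x^k\|^2_{C_Z^{lk}}.$$

**Proposition 1** *(a) For stable $F$ and $K_1\in\Omega^l$,*

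$$J_l(K_1,K_2;F,C)=\hat J_l(F,C)+\mathbb E\big\|(K_1-\hat K_{l,1}(F))X^l_t+K_2-\hat K_{l,2}(F,C)\big\|^2_{\Theta^l}, \tag{9}$$

*where $X^l_t$ is stationary under $(K_1,K_2)$ and $\hat J_l$ does not depend on the controller. In particular, (7) is the best response.*

*(b) The matrix $F^*$ is the only stable fixed point of $\mathbb T$.*

### 3.1 Mean-Field Equilibrium and Contractivity

At $F=F^*$, the offset update in (8) has linear part

$$M=V(I-H)^{-1}N(F^*)=V\sum_{i\ge0}H^iC_Z\sum_{j=0}^i(F^*)^j.$$

**Assumption 1** There are $T_1,T_2\in[0,1)$, $\kappa\ge1$ and a compact set $\mathbb F\ni0$ of stable matrices such that $\mathbb T(\mathbb F)\subset\operatorname{int}\mathbb F$ and, for all $s\ge0$ and $F,F'\in\mathbb F$,

$$\|\mathbb T^s(F)-\mathbb T^s(F')\|\le\kappa T_1^s\|F-F'\|,\qquad \|M^s\|_2\le\kappa T_2^s. \tag{10}$$

Under this assumption, Banach's theorem and Proposition 1(b) give $F^*\in\mathbb F$. The equation $C^*=MC^*+V(I-H)^{-1}b$ has a unique solution. The MFE consists of $(F^*,C^*)$ and the best responses $K^*_{l,1}=\hat K_{l,1}(F^*)$, $K^*_{l,2}=\hat K_{l,2}(F^*,C^*)$.

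**Proposition 2** *(a) Suppose that $\|H\|_2<1$ and*

$$\tau:=\frac{\|V\|_2\|C_Z\|_2}{(1-\|H\|_2)^2}<1.$$

*Then Assumption 1 holds with $\kappa=1$ and $T_1=T_2=\tau$.*

*(b) If $m=1$, Assumption 1 always holds, with $\kappa=L$ and $T_1=T_2=\max_l(1-Q^l/\tilde Q^l)$.*

*(c) In general, Assumption 1 holds if and only if the matrices $\mathbb T^s(0)$ are all stable and converge to $F^*$, and both $M$ and the derivative of $\mathbb T$ at $F^*$ have spectral radius less than one.*

Condition (a) is weaker than the condition $\|H\|_2+\tau<1$ of [14], to which [12] refers for its contraction argument.

## 4 Zero-Order Stochastic Optimization for Multi-population LQ-MFGs

### 4.1 Approximating Linear and Offset Terms

One property covers both parts of Algorithm 1.

**Definition 1** Let $f\ge0$ be smooth on an open set $\Omega\subset\mathbb R^d$, with minimizer $\hat x$ and starting point $x_0$. For $\lambda\ge1$, call $f$ *$\lambda$-regular* if every $x\in\Omega$ with $f(x)\le f(x_0)+1$ satisfies the following.

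- (R1) $\lambda^{-1}\|x-\hat x\|^2\le f(x)-f(\hat x)\le\lambda\|\nabla f(x)\|^2$.
- (R2) The closed ball of radius $1/\lambda$ about $x$ lies in $\Omega$. On it, $f$ and its first three derivatives have norm at most $\lambda$.

**Lemma 1** *Let $f$ be $\lambda$-regular and $\xi,\gamma\in(0,1]$. Put $\vartheta=1$ for paired directions and $\vartheta=r$ for independent directions. If*

$$\eta\le\frac1{2\lambda^2},\qquad R\ge\frac{2\lambda}{\eta}\log\frac{2\lambda^2}{\xi^2},\qquad r\le\frac1\lambda\sqrt{\frac\xi d},\qquad k\ge\frac{256\,d^2\lambda^4}{\vartheta^2\xi^2}\log\frac{2R}\gamma, \tag{11}$$

*then, with probability at least $1-\gamma$, all queries of ZSO lie in $\Omega$ and $\|x_R-\hat x\|\le\xi$.*

Let $\hat\mu^l(F,C)$ be the stationary mean of $X_t^l$ under the best response (7). It solves a nonsingular linear system with smooth coefficients, so it is smooth.

**Lemma 2** *Let $\mathbb F$ be a compact set of stable matrices, and let $\mathcal K^l\subset\Omega^l$ and $\mathcal C\subset\mathbb R^{mL}$ be compact. For the starting points of Algorithm 1, there is one $\lambda$ such that, for all $l$ and all $(K,F,C)\in\mathcal K^l\times\mathbb F\times\mathcal C$:*

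*(a) $J_l(\cdot,0;F,0)$ is $\lambda$-regular, with minimizer $\hat K_{l,1}(F)$;*

*(b) $J_l(K,\cdot\,;F,C)$ is $\lambda$-regular, with minimizer*

$$\check K_l(K,F,C):=\hat K_{l,2}(F,C)-\big(K-\hat K_{l,1}(F)\big)\hat\mu^l(F,C). \tag{12}$$

### 4.2 Finite-Sample Bound for the RL Algorithm

**Theorem 1** *Let Assumption 1 hold. There are positive constants $\lambda,c,D,\epsilon_0$, depending only on the model, the data in Assumption 1 and the initial controllers, with the following property. Let $\epsilon,\delta\in(0,1]$, and let $S_1,S_2\ge2$ be integers with*

$$S_1\ge\frac1{1-T_1}\log\frac{2\kappa\|F^{(1)}-F^*\|}\epsilon,\qquad S_2\ge\frac1{1-T_2}\log\frac{2\kappa\|C^{(1)}-C^*\|}\epsilon. \tag{13}$$

*In Part $j$ of Algorithm 1, let the ZSO parameters satisfy (11) with $\xi=c\epsilon$ and $\gamma=\delta/(LS_j)$. Then, with probability at least $1-\delta$, the matrices $F^{(s)}$, $s\in[S_1]$, are stable and*

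$$\|F^{(S_1)}-F^*\|\le\epsilon,\qquad \|K^{(S_1)}_{l,1}-K^*_{l,1}\|\le D\epsilon\quad\text{for all }l\in[L]. \tag{14}$$

*If $\epsilon\le\epsilon_0$, then with probability at least $1-2\delta$ we also have*

$$\|C^{(S_2)}-C^*\|\le D\epsilon,\qquad \|K^{(S_2+1)}_{l,2}-K^*_{l,2}\|\le D\epsilon\quad\text{for all }l\in[L]. \tag{15}$$

For $\kappa=1$, (13) has the same form as the choice in [12]. With the largest allowed $\eta$ and $r$, the algorithm needs $\tilde{\mathcal O}(\epsilon^{-2})$ cost evaluations with paired directions and $\tilde{\mathcal O}(\epsilon^{-3})$ with independent ones.

The batch sizes in [12] have order $\epsilon^{-2}$ in Part 1 and $\epsilon^{-8}$ in Part 2. Our total is therefore smaller in both cases, although with independent directions our Part 1 batch is larger. The Part 1 figure in [12] comes from bounding the gain error by a multiple of the cost gap, whereas (9) bounds only the square of that error.

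### 4.3 A Counterexample to the Printed Hypotheses

The matrix written $E^{-1}BR^{-1}B^\top$ in [12] is our $V$. The hypotheses of [12, Theorem 3] thus read

$$\big\|V(I-H^k)^{-1}C_Z\big\|_2<1,\qquad \Big\|V\sum_{i\ge0}H^iC_Z\big(I-(F^*)^i\big)(I-F^*)^{-1}\Big\|_2<1. \tag{16}$$

The exponent $k$ is not specified there. The second matrix becomes $M$ when $(F^*)^i$ is replaced by $(F^*)^{i+1}$. Repairing these indices is not enough.

**Proposition 3** *Let $L=1$, $m=p=2$, $B=C_Z=I$, $Q^1=\theta^2I$ and $C_U=\theta\Lambda$, where*

$$A=-\begin{bmatrix}0.9&1\\0&0.9\end{bmatrix},\qquad \Lambda=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

*There is $\epsilon_*>0$ such that the following hold for all sufficiently small $\theta>0$.*

*(a) Both conditions in (16) hold for every $k\ge1$, and $\|M\|_2<1$.*

*(b) Every finite sequence of stable matrices with $F^{(1)}=0$ and $\|F^{(s+1)}-\mathbb T(F^{(s)})\|\le\theta^2$ satisfies $\|F^{(s)}-F^*\|\ge\epsilon_*$ for all $s$.*

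By (17) below, the error condition in (b) holds whenever every inner loop ends with a sufficiently small cost gap. This is the accuracy that [12] prescribes for small $\epsilon$. In this game, accurate inner loops therefore rule out the first conclusion of the theorem, whatever the value of $S_1$. The step of [12] that fails is its Lemma 8, which infers contraction from (16).

## 5 Concluding Remarks and Future Directions

The identity (9) reduces the analysis of Algorithm 1 to one descent estimate and two geometric series. It also separates the statistical problem from the stability of the noise-free iteration, which is automatic for scalar states and can fail in dimension two. The matrix $F^*$ still exists in the failing example. It would be useful to find an outer update that uses the same cost evaluations and converges in every game.

## Appendix

Theorem 1 uses only Proposition 1 and Lemmas 1 and 2, so we prove these first.

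### Proof of Proposition 1

*Part (a).* Drop the index $l$, and let the processes be stationary on $t\in\mathbb Z$. The Riccati equation gives

$$\|z\|^2_{\tilde Q}+\|u\|^2_{C_U}+\|Az+Bu\|_P^2-\|z\|_P^2=\|u+\Gamma PAz\|_\Theta^2.$$

Put $v_t=U_t+\Gamma PAZ_t$ and $y_t=C_Z\bar Z_t+b$. By stationarity, $\mathbb E\|Z_t\|_P^2-\mathbb E\|AZ_t+BU_t\|_P^2=\mathbb E\|W_t\|_P^2$. Expanding (2) therefore gives

$$J=\mathbb E\|v_t\|_\Theta^2-2\,\mathbb E[Z_t^\top y_t]+\text{const},$$

where "const" denotes a term that does not depend on the controller.

Since $Z_{t+1}=H^\top Z_t+Bv_t+W_t$, we have $Z_t=\sum_{i\ge0}(H^\top)^i(Bv_{t-1-i}+W_{t-1-i})$. The noise $W$ is centered and independent of $y$, and $v_t$ is a function of $X_t$. Shifting time in each term yields

$$\mathbb E[Z_t^\top y_t]=\mathbb E[v_t^\top B^\top\zeta_t],\qquad \zeta_t:=\sum_{i\ge0}H^i\,\mathbb E[y_{t+1+i}\mid X_t].$$

From $\mathbb E[\bar Z_{t+1+i}\mid X_t]=F^{i+1}\bar Z_t+\sum_{j=0}^iF^jC$ we obtain

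$$\zeta_t=N(F)F\bar Z_t+(I-H)^{-1}\big(N(F)C+b\big),$$

which does not depend on the controller. As $B^\top=\Theta\Gamma$, it follows that $J=\mathbb E\|v_t-\Gamma\zeta_t\|^2_\Theta+\text{const}$. This is (9).

*Part (b).* Return to the joint matrices and put $G=BC_U^{-1}B^\top$. By (5) and Fact 1,

$$(I+GP)V=G,\quad (I+GP)H^\top=A,\quad H=A^\top(I-PV),\quad P=\tilde Q+A^\top PH^\top.$$

Take any $F,N$ and put $\Pi=P-N$. Multiplying by $I+GP$ shows that $F=H^\top+VNF$ is equivalent to $(I+G\Pi)F=A$. When this holds, $A^\top\Pi F=P-\tilde Q-HNF$. Hence $N=C_Z+HNF$ is then equivalent to

$$\Pi=\tilde Q-C_Z+A^\top\Pi F.$$

Taking for $\Pi$ the Riccati solution that defines $F^*$ shows that $\mathbb T(F^*)=F^*$.

Conversely, a stable fixed point $F$, with $N=N(F)$, gives

$$\Pi-F^\top\Pi F=\tilde Q-C_Z+(\Pi F)^\top G(\Pi F)\ge0.$$

Thus $\Pi$ is symmetric positive semidefinite and $I+G\Pi$ is invertible. Uniqueness in Fact 1 gives $F=F^*$. □

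### Proof of Lemma 1

Suppose that the current iterate $x$ has $f(x)\le f(x_0)+1$, and condition on the past. Under either sampling rule, symmetry gives

$$\mathbb Eg=d\,\mathbb E\Big[\frac{f(x+ru)-f(x-ru)}{2r}\,u\Big].$$

By Taylor's theorem, the quotient is within $\lambda r^2/6$ of $\langle\nabla f(x),u\rangle$. Since $d\,\mathbb E[uu^\top]=I$, the bias of $g$ is at most $d\lambda r^2/6\le\xi/(4\lambda)$.

Moreover, $g$ is an average of at least $k/2$ independent vectors of norm at most $d\lambda/\vartheta$. In the paired case, we average each pair first and use $\|\nabla f\|\le\lambda$. Fact 2, with $b=2d\lambda/\vartheta$ and $t=\xi/(4\lambda)$, gives

$$\|g-\nabla f(x)\|\le\frac{\xi}{2\lambda}$$

with probability at least $1-\gamma/R$.

On this event $\|\eta g\|\le2\lambda\eta\le1/\lambda$. By (R2) and $\eta\lambda\le1$,

$$f(x-\eta g)-f(x)\le-\eta\langle\nabla f(x),g\rangle+\frac\eta2\|g\|^2=-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|g-\nabla f(x)\|^2.$$

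Write $h_n=f(x_n)-f(\hat x)$ and $q=\eta/(2\lambda)$. By (R1), $h_{n+1}\le(1-q)h_n+q\xi^2/(4\lambda)$. Until the first inaccurate gradient estimate, we therefore have

$$h_n\le(1-q)^nh_0+\frac{\xi^2}{4\lambda}\le h_0+1,$$

so the argument applies again at the next step. By a union bound, all $R$ estimates are accurate with probability at least $1-\gamma$. Since $h_0\le f(x_0)\le\lambda$, the choice of $R$ then gives $h_R\le\xi^2/\lambda$. Now (R1) gives $\|x_R-\hat x\|\le\xi$. □

### Proof of Lemma 2

Regularity persists when $\lambda$ increases, so we may treat each part and each $l$ separately. Drop the index $l$.

*Part (a).* Put $\bar B=(B,0)$ and $A_K=\operatorname{diag}(A,F)-\bar BK$. Let $\bar\Sigma$ be the covariance of $\bar W_t=(W_t,\omega_t)$, and choose $\sigma>0$ with $\bar\Sigma\ge\sigma I$ and $\Theta\ge\sigma I$. For $K\in\Omega$, the stationary state is centered, and its covariance satisfies $\Sigma_K=A_K\Sigma_KA_K^\top+\bar\Sigma\ge\sigma I$.

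Write $\hat K=\hat K_1(F)$ and $\Delta=K-\hat K$. By (9), the cost of $K$ exceeds that of $\hat K$ by

$$h(K)=\mathbb E\|\Delta X_t\|_\Theta^2=\operatorname{Tr}(\Delta^\top\Theta\Delta\Sigma_K)\ge\sigma^2\|\Delta\|^2. \tag{17}$$

This is the first inequality in (R1).

For the second, let $Y\ge0$ solve $Y=\Delta^\top\Theta\Delta+A_K^\top YA_K$, and put $\Xi=\Theta\Delta-\bar B^\top YA_K$. Then $h=\operatorname{Tr}(Y\bar\Sigma)$. Differentiation gives $dY=dK^\top\Xi+\Xi^\top dK+A_K^\top(dY)A_K$, so $\nabla h=2\Xi\Sigma_K$. Substituting $A_{\hat K}=A_K+\bar B\Delta$ gives

$$Y-A_{\hat K}^\top YA_{\hat K}=\Delta^\top\Xi+\Xi^\top\Delta-\Delta^\top(\Theta+\bar B^\top Y\bar B)\Delta\le\Delta^\top\Xi+\Xi^\top\Delta.$$

Take the trace against $\Sigma_{\hat K}$. The left side becomes $h$, and hence

$$h\le2\|\Sigma_{\hat K}\|_2\|\Delta\|\,\|\Xi\|\le\sigma^{-2}\|\Sigma_{\hat K}\|_2\sqrt h\,\|\nabla h\|.$$

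Since $\Sigma_{\hat K}$ is continuous in $F$, (R1) holds uniformly on $\mathbb F$.

For (R2), let $\bar h=1+\max_{F\in\mathbb F}h(K_1^{(1)})$ and

$$\mathcal S=\{(K,F)\in\Omega\times\mathbb F:\ h(K)\le\bar h\}.$$

We claim that $\mathcal S$ is compact. It is bounded by (17). On $\mathcal S$ we have $\mathbb E\|\Delta X_t\|^2\le\bar h/\sigma$. Iterating $X_{t+1}=A_{\hat K}X_t-\bar B\Delta X_t+\bar W_t$ and using the triangle inequality in $L^2$ gives

$$\sqrt{\operatorname{Tr}\Sigma_K}\le\Big(\|B\|_2\sqrt{\bar h/\sigma}+\sqrt{\operatorname{Tr}\bar\Sigma}\Big)\sum_{i\ge0}\|A_{\hat K}^i\|_2.$$

The right side is bounded because $A_{\hat K}$ ranges over a compact set of stable matrices. At any limit point $(K,F)$ of $\mathcal S$, a subsequence therefore yields $\Sigma\ge0$ with $\Sigma-A_K\Sigma A_K^\top=\bar\Sigma>0$. Testing this equation on the left eigenvectors of $A_K$ shows that $A_K$ is stable. Thus $K\in\Omega$, and $(K,F)\in\mathcal S$ by continuity. This proves the claim.

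The cost is smooth in $(K,F)$ on the open set where $A_K$ is stable. That set contains a compact neighborhood of $\mathcal S$, on which the cost and its first three derivatives are bounded. This gives (R2) uniformly.

*Part (b).* Fix $K$ and denote the offset by $x$. The stationary covariance does not depend on $x$, and the stationary mean $\mu(x)$ is affine in $x$. By (9), the cost is a constant plus $\|w(x)\|_\Theta^2$, where

$$w(x)=\Delta\mu(x)+x-\hat K_2.$$

If $w(x)=0$, the controller agrees with the best response at $\mu(x)$. Then $\mu(x)$ is the unique rest point $\hat\mu$ of the best-response mean dynamics, so $x=\hat K_2-\Delta\hat\mu$. Conversely, for this $x$ the two controllers agree at $\hat\mu$, so $\mu(x)=\hat\mu$ and $w(x)=0$.

The affine map $w:\mathbb R^p\to\mathbb R^p$ thus has exactly one zero, namely (12), and is invertible. The cost is therefore a quadratic with positive definite Hessian and minimizer (12). Its coefficients are continuous on the compact set $\mathcal K\times\mathbb F\times\mathcal C$, so they are bounded and the Hessian is uniformly positive definite. This gives (R1) and (R2) uniformly. □

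### Proof of Theorem 1

Put $a=\sqrt{2L}\,\|B\|_2$. By (3), changing every gain by at most $\xi$ changes $F$ by at most $a\xi$. The same holds for offsets and $C$.

Choose $\varrho>0$ so that the closed $\varrho$-neighborhood of $\mathbb T(\mathbb F)$ lies in $\mathbb F$, and the closed $\varrho$-ball $\mathcal K^l$ about $K^*_{l,1}$ lies in $\Omega^l$ for every $l$. Let $\mathcal C$ be the closed ball of radius $\kappa\|C^{(1)}-C^*\|+1$ about $C^*$. Take $\lambda$ from Lemma 2. The maps $\hat K_{l,1}$ and $\check K_l$ are smooth, so on these compact sets they have a common Lipschitz constant $\ell$ in each argument. Set

$$c=\min\Big\{1,\ \frac\varrho a,\ \frac{1-T_1}{4\kappa a}\Big\}.$$

Say that a ZSO call *succeeds* if it ends within $\xi=c\epsilon$ of its minimizer. The inductions below show that, until the first failure, every call is covered by Lemma 2. By Lemma 1, such a call in Part $j$ fails with conditional probability at most $\delta/(LS_j)$. Hence all calls in Part 1 succeed with probability at least $1-\delta$. For $\epsilon\le\epsilon_0$, all calls in both parts succeed with probability at least $1-2\delta$.

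We also record a consequence of (13). Let $(T,S,e_1)$ be $(T_1,S_1,\|F^{(1)}-F^*\|)$ or $(T_2,S_2,\|C^{(1)}-C^*\|)$. Since $T\le\exp(T-1)$ and $T\exp(2-2T)\le3/2$,

$$\kappa T^{S-2}e_1\le\tfrac12\exp(2-2T)\,\epsilon\le\tfrac{15}4\epsilon,\qquad \kappa T^{S-1}e_1\le\tfrac34\epsilon. \tag{18}$$

*Part 1: linear terms.* If $F^{(s)}\in\mathbb F$ and the calls of round $s$ succeed, then

$$\|F^{(s+1)}-\mathbb T(F^{(s)})\|\le a\xi\le\varrho.$$

By induction every $F^{(s)}$ lies in $\mathbb F$ and is therefore stable. Now telescope:

$$F^{(s)}-F^*=\mathbb T^{s-1}(F^{(1)})-\mathbb T^{s-1}(F^*)+\sum_{i=1}^{s-1}\Big[\mathbb T^{s-1-i}(F^{(i+1)})-\mathbb T^{s-1-i}\big(\mathbb T(F^{(i)})\big)\Big].$$

By (10) and the choice of $c$,

$$\|F^{(s)}-F^*\|\le\kappa T_1^{s-1}\|F^{(1)}-F^*\|+\epsilon/4.$$

By (18), this is at most $\epsilon$ for $s=S_1$ and at most $4\epsilon$ for $s=S_1-1$. The gain $K_{l,1}^{(S_1)}$ is within $\xi$ of $\hat K_{l,1}(F^{(S_1-1)})$, so

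$$\|K^{(S_1)}_{l,1}-K^*_{l,1}\|\le D_1\epsilon,\qquad D_1:=1+4\ell.$$

*Part 2: offset terms.* Put

$$D_2=1+\ell(D_1+1),\qquad D_3=\frac{\kappa aD_2}{1-T_2},\qquad \epsilon_0=\min\Big\{1,\frac\varrho{D_1},\frac1{D_3}\Big\}.$$

For $\epsilon\le\epsilon_0$, Part 1 gives $K^{(S_1)}_{l,1}\in\mathcal K^l$. By (12), $\check K_l(K^*_{l,1},F^*,C)=\hat K_{l,2}(F^*,C)$. Thus, if $C^{(s)}\in\mathcal C$ and the calls of round $s$ succeed,

$$\|K^{(s+1)}_{l,2}-\hat K_{l,2}(F^*,C^{(s)})\|\le\xi+\ell(D_1+1)\epsilon\le D_2\epsilon. \tag{19}$$

By (3) and (8), $C^{(s+1)}-C^*$ is then within $aD_2\epsilon$ of $M(C^{(s)}-C^*)$. Summing these errors with (10) gives

$$\|C^{(s+1)}-C^*\|\le\kappa T_2^{s}\|C^{(1)}-C^*\|+D_3\epsilon.$$

Hence $C^{(s+1)}\in\mathcal C$, and the induction continues. Finally, (18) and (19) give

$$\|C^{(S_2)}-C^*\|\le(1+D_3)\epsilon,\qquad \|K^{(S_2+1)}_{l,2}-K^*_{l,2}\|\le\big(D_2+\ell(1+D_3)\big)\epsilon.$$

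Taking $D$ to be the largest of $D_1$ and these two coefficients proves (14) and (15). □

### Proof of Proposition 2

*Part (a).* Put $h=\|H\|_2$, so that $\|VH^iC_Z\|_2\le\tau(1-h)^2h^i$. Recall that $\mathbb T(F)=H^\top+\sum_{i\ge0}VH^iC_ZF^{i+1}$. For $\|F\|_2<1$,

$$\|\mathbb T(F)\|_2\le h+\tau(1-h)<1.$$

Let $\mathbb F$ be the closed spectral-norm ball about $0$ with any radius strictly between $h+\tau(1-h)$ and $1$. On this ball, $\|F^{i+1}-(F')^{i+1}\|\le(i+1)\|F-F'\|$. Since $\sum_i(i+1)h^i=(1-h)^{-2}$, the map $\mathbb T$ is $\tau$-Lipschitz on $\mathbb F$. Its fixed point there is $F^*$ by Proposition 1(b). Hence $\|\sum_{j=0}^i(F^*)^j\|_2\le i+1$, and the same series gives $\|M\|_2\le\tau$.

*Part (b).* For scalar states, observability means $Q^l>0$, so $\tau:=\max_l(1-Q^l/\tilde Q^l)<1$. Put $E^l=1+B^l(C_U^l)^{-1}B^{l\top}P^l$. Then $V^lP^l=1-1/E^l$ and $\tilde Q^l=P^l(1-E^l(H^l)^2)$. By the arithmetic–geometric mean inequality,

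$$V^l\tilde Q^l=1+(H^l)^2-\frac1{E^l}-E^l(H^l)^2\le(1-|H^l|)^2.$$

Row $l$ of $VH^iC_Z$ therefore has absolute sum at most $\tau(1-|H^l|)^2|H^l|^i$. The argument of part (a) now applies row by row in the maximum-row-sum norm $\|\cdot\|_\infty$. The inequalities $\|X\|_2\le\|X\|\le\sqrt L\,\|X\|_\infty\le L\|X\|$ give (10) with $\kappa=L$.

*Part (c).* Under Assumption 1, the iterates of $0$ stay in $\mathbb F$ and converge to $F^*\in\operatorname{int}\mathbb F$. By (10), the powers of $M$ and of the derivative at $F^*$ decay geometrically.

Conversely, choose a norm in which the derivative is a strict contraction. Then $\mathbb T$ is a contraction on a small closed ball $\mathcal B$ of stable matrices about $F^*$. Choose $n$ with $\mathbb T^n(0)\in\operatorname{int}\mathcal B$, and put $\mathcal B_n=\mathcal B$. For $s=n-1,\dots,0$, choose a closed ball $\mathcal B_s$ of stable matrices about $\mathbb T^s(0)$ with $\mathbb T(\mathcal B_s)\subset\operatorname{int}\mathcal B_{s+1}$.

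The compact set $\mathbb F=\bigcup_s\mathcal B_s$ is mapped into its interior. On it, $\mathbb T$ is Lipschitz and $\mathbb T^n$ takes values in $\mathcal B$. This gives the first bound in (10). The second follows from the stability of $M$. □

### Proof of Proposition 3

Using the control $u_t=-Az_t$ in Fact 1 gives $\tilde Q\le P\le\tilde Q+\theta A^\top\Lambda A$, where $\tilde Q=(1+\theta^2)I$. Here $V^{-1}=P+\theta\Lambda$, $H^\top=\theta V\Lambda A$ and $P=\tilde Q+A^\top PH^\top$. Consequently,

$$V^{-1}=I+\theta(\Lambda+A^\top\Lambda A)+\mathcal O(\theta^2),\qquad H=\theta A^\top\Lambda+\mathcal O(\theta^2). \tag{20}$$

Since $A$ is stable, the zero control shows that the Riccati solution for the weight $\tilde Q-C_Z=\theta^2I$ is $\mathcal O(\theta^2)$. Hence $F^*=A+\mathcal O(\theta)$ and $N(F^*)=I+\theta A^\top\Lambda A+\mathcal O(\theta^2)$.

*Part (a).* A matrix $I-\theta X+\mathcal O(\theta^2)$ has spectral norm less than one for small $\theta$ if $X+X^\top>0$. Uniformly in $k$,

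$$V(I-H^k)^{-1}=I-\theta(\Lambda+A^\top\Lambda A-jA^\top\Lambda)+\mathcal O(\theta^2),$$

where $j=1$ for $k=1$ and $j=0$ for $k\ge2$. The quadratic form of the matrix in parentheses is at least $\|x\|_\Lambda^2+\|Ax\|_\Lambda^2-\|x\|_\Lambda\|Ax\|_\Lambda$, which is positive for $x\ne0$. The second quantity in (16) is $\mathcal O(\theta)$ because its $i=0$ term vanishes. Finally,

$$M=I-\theta(I-A^\top)\Lambda+\mathcal O(\theta^2),\qquad (I-A^\top)\Lambda=\begin{bmatrix}3.8&1.9\\3.9&4.8\end{bmatrix},$$

and the last matrix has positive definite symmetric part.

*Part (b).* We run the iteration backwards. Let $F$ be stable, and suppose that $\Delta=\mathbb T(F)-A$ lies in a fixed bounded set. Put

$$Y=N(F)F=V^{-1}(A+\Delta)-\theta\Lambda A.$$

Since $N(F)=I+HY$, we have $F=(I+HY)^{-1}Y$ for small $\theta$. Substituting (20) gives

$$F-A=\Delta+\theta\mathcal L\Delta+\mathcal O(\theta\|\Delta\|^2+\theta^2),\qquad \mathcal L\Delta:=\Lambda\Delta-A^\top\Lambda\Delta A. \tag{21}$$

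As an operator on the two columns of $\Delta$, $\mathcal L$ is block triangular. Both diagonal blocks equal

$$(I+0.9A^\top)\Lambda=\begin{bmatrix}0.38&0.19\\-1.61&-0.52\end{bmatrix},$$

which has trace $-0.14$ and determinant $0.1083$. All eigenvalues of $\mathcal L$ therefore have negative real part. A quadratic Lyapunov function for $\mathcal L$ gives a norm $|\cdot|$ and $\alpha>0$ such that $|\Delta+\theta\mathcal L\Delta|\le(1-\alpha\theta)|\Delta|$ for small $\theta$. By (21), there is $c_0>0$, independent of $\theta$, such that

$$|F-A|\le(1-\alpha\theta)|\Delta|+c_0(\theta|\Delta|^2+\theta^2)\qquad\text{whenever }|\Delta|\le1.$$

Fix $0<\varrho<\min\{1/2,\ |A|,\ \alpha/(8c_0)\}$. Suppose that $|F^{(s+1)}-A|\le\varrho$. Then $|\mathbb T(F^{(s)})-A|\le\varrho+\mathcal O(\theta^2)\le2\varrho$, and for small $\theta$,

$$|F^{(s)}-A|\le\varrho-\tfrac12\alpha\varrho\theta+\mathcal O(\theta^2)\le\varrho.$$

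Backward induction would give $|A|=|F^{(1)}-A|\le\varrho$, a contradiction. Thus $|F^{(s)}-A|>\varrho$ for every $s$. Since $F^*=A+\mathcal O(\theta)$, the claim follows from the equivalence of norms. □
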